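\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Minimax Meta-Learning for Repeated Bayesian Persuasion\\ with Many Receiver Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender plays $T$ persuasion games in sequence, each for $m$ rounds, against receivers whose types are chosen adversarially from $K$ possibilities. Turna, Yorulmaz and Ba\c{s}ar obtained task-averaged regret $O(\sqrt{m\Var})$ as $T\to\infty$, where $\Var$ is the variance of the optimal loss vectors. This variance sums a contribution from every type and can grow linearly in $K$. We show that, with $d$ states and $n$ actions, only the $O(d^2\log(Kn))$ largest contributions in each task matter, and that their sum can be capped at a level $D=O(d\log(Kn))$. Writing $W\le\min\{\Var,D\}$ for this truncated variance, we achieve regret $O(\sqrt{mW}+\sqrt{mD}/T)$ for every $T$, without knowing $W$. For $d\ge3$, a matching lower bound determines the minimax regret under a variance constraint, up to absolute constants, in all six parameters. The number of contributions retained is also optimal, up to a constant when $K\le d^2$ or $Kn\ge d^3$, and up to a factor $O(\log d)$ otherwise. The guarantee extends to partial feedback that consists of the sender's scalar loss.
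\end{abstract}

\section{Introduction}

In \emph{Bayesian Persuasion} \citep{KG}, a sender decides how much to reveal about a state of nature to a receiver who then acts in her own interest. The best disclosure policy depends on the receiver's preferences. \emph{Online Bayesian Persuasion} (OBP) \citep{CCMG} treats these preferences as a hidden type that changes from round to round, and asks the sender to compete with the best signaling scheme in hindsight.

A sender who meets many such problems should be able to reuse experience. \citet{TYB} made this precise by associating with each task the vector of losses that its optimal scheme incurs against the $K$ types. Their Theorem~3.2 bounds the task-averaged regret under full feedback by $O(\sqrt{m\Var})$ as $T\to\infty$, where $\Var$ is the Euclidean variance of these vectors. The remainder in their proof is polynomial in $m$ and $K$, and decays as $T^{-1/4}$ when the variance is zero.

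The Euclidean variance is large when the population is diverse. If each type's optimal loss moves by about $\epsilon$ between tasks, then $\Var$ is of order $K\epsilon^2$ and the bound is $\epsilon\sqrt{mK}$. However, all types respond to the same few posterior beliefs, so their losses cannot move independently. This leads to the following question.

\begin{center}
\emph{How much of the variance across tasks does a sender have to pay for?}
\end{center}

The answer is governed by two numbers. For games with $d$ states and $n$ actions, let
\begin{equation}\label{eq:par}
\Lambda:=d\ln\Bigl(e+\frac{eKn^2}{d}\Bigr),\qquad D:=\min\{m,K,\Lambda\},\qquad r:=\lceil d\Lambda\rceil .
\end{equation}
In each task, keep only the $r$ largest squared coordinates of the optimum's deviation from a common center, and cap their sum at $D$. Let $W$ be the average over tasks. Theorem~\ref{thm:main} gives task-averaged regret
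\[
O\bigl(\sqrt{mW}+\sqrt{mD}/T\bigr)\qquad\text{for every }T.
\]
Since $W\le\Var$, this implies the earlier rate. In the example above, it replaces $\epsilon\sqrt{mK}$ by at most $O(\epsilon d\sqrt{m\log(Kn)})$. Theorem~\ref{thm:minimax} shows that our algorithm is minimax optimal at every level of variance when $d\ge3$, and Theorem~\ref{thm:cutoff} shows that the cutoff $r$ is essentially the smallest possible.

\subsection{Related Work}

\citet{CCMG} reduced a single OBP task to finitely many posteriors and schemes. Lemma~\ref{lem:finite} is their reduction in the form that we need. An experts algorithm on those schemes has regret $O(d\sqrt{m\ln(Kn^2+d)})$. \citet{BCC} introduced the loss-space formulation and obtained regret $\sqrt{mK}$ with full feedback. For $T=1$, our rate $\Theta(\sqrt{mD})$ improves on the better of these two bounds by a factor of up to $\sqrt d$. \citet{PLHP} proved rates of a similar form for a single Stackelberg game with stochastic types.

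For general convex losses, \citet{KBT} proved upper and lower bounds proportional to the Euclidean diameter of the task optima. They also noted that starting each task from the previous optimum loses only a constant factor, and we use this warm start. \citet{DSP} gave parameter-free guarantees in terms of the mean Euclidean deviation. These similarity measures also accumulate over all $K$ coordinates.

Our proofs use several known tools. The rule for combining learners at different scales is a simplified form of the algorithm of \citet{CLW}, which builds on \citet{BDHN}. Splitting a vector into its largest entries and the rest is classical \citep{MS}, and sums of quadratic and entropic regularizers appear in \citet{FMJRF}. Our lower bounds use the majority-of-a-block argument of \citet{BPS}, and the partial-feedback corollary uses a perturbation idea of \citet{Sha}. Our contributions are the truncated variance, the learner that attains it, and the persuasion games that establish its optimality.

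\section{Preliminaries}

We write $[m]:=\{1,\dots,m\}$, and $x[k]$ for the $k$-th coordinate of $x$. Rounds $i\in[m]$ appear as subscripts and tasks $t\in[T]$ as superscripts. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. For $x\in\R^K$, define the norm
\[
\|x\|_{(r)}:=\max_{I\subseteq[K],\ |I|\le r}\Bigl(\sum_{k\in I}x[k]^2\Bigr)^{1/2}.
\]
It satisfies $\|x\|_\infty\le\|x\|_{(r)}\le\|x\|_2$.

\subsection{Online Bayesian Persuasion}

A game has a set $\Omega$ of $d\ge2$ states, a set $\mathcal A$ of $n\ge2$ actions, and $K\ge2$ receiver types. It is specified by a full-support prior $\mu$ and utilities $u^s,u^{r,k}:\mathcal A\times\Omega\to[0,1]$ for the sender and for each type $k\in[K]$. Let $\mathcal B^k_\rho$ be the set of best responses of type $k$ to a posterior $\rho\in\Delta_\Omega$.

A direct scheme $\phi:\Omega\to\Delta_{\mathcal A^K}$ sends a signal $s$ that recommends an action $s_k$ to each type. It is \emph{persuasive} if
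\[
\sum_{\omega}\mu_\omega\phi_\omega(s)\bigl(u^{r,k}(s_k,\omega)-u^{r,k}(a,\omega)\bigr)\ge0\qquad\text{for all }s,\ k,\ a.
\]
By the revelation principle, we restrict attention to the polytope $\mathcal P$ of such schemes. The loss vector of $\phi$ is
\[
\nu(\phi)[k]:=1-\sum_{\omega,s}\mu_\omega\phi_\omega(s)\,u^s(s_k,\omega).
\]
The \emph{loss space} $Z:=\nu(\mathcal P)\subseteq[0,1]^K$ is a polytope. To \emph{play} $z\in Z$ means to commit to a scheme with loss vector $z$.

\subsection{Meta-Learning and Task Similarity}

An oblivious adversary fixes $T$ games with the same $d,n,K$, together with types $k^t_i$. The prior and all utilities may change arbitrarily between tasks. At the start of task $t$ the sender learns the game, and hence its loss space $Z^t$. In round $i$ he plays $z^t_i\in Z^t$ and loses $z^t_i[k^t_i]$. Under \emph{full feedback} he then observes $k^t_i$. As in \citet{TYB}, both $m$ and $T$ are known.

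Let $z^{*t}$ minimize $\sum_i z[k^t_i]$ over $Z^t$. If there are several minimizers, we take the lexicographically smallest; other rules are discussed after Theorem~\ref{thm:main}. The task-averaged regret is
\[
R^T_m:=\frac1T\sum_{t=1}^T\sum_{i=1}^m\E\bigl[z^t_i[k^t_i]-z^{*t}[k^t_i]\bigr].
\]
With $D$ and $r$ from \eqref{eq:par}, define the metric $\dist(z,z'):=\min\{\|z-z'\|_{(r)},\sqrt D\}$. The variance and the \emph{truncated variance} of the optima are
\[
\Var:=\min_{c\in\R^K}\frac1T\sum_{t=1}^T\|z^{*t}-c\|_2^2,
\qquad
W:=\min_{c\in\R^K}\frac1T\sum_{t=1}^T\dist(z^{*t},c)^2 .
\]
Thus $W\le\min\{\Var,D\}$. The $r$ types that are counted may differ from task to task.

\section{Meta-Learning with the Truncated Variance}

We first describe the structure that we exploit. Each game has a set $\Xi$ of at most $e^\Lambda$ extreme posteriors. Let $\ell_\rho\in[0,1]^K$ be the loss vector at the posterior $\rho$ when ties are broken in the sender's favor, and put
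\[
\Pi:=\Bigl\{\pi\in\Delta_\Xi:\sum_{\rho}\pi_\rho\,\rho=\mu\Bigr\},
\qquad
\mathcal V:=\Bigl\{\sum_\rho\pi_\rho\ell_\rho:\ \pi\text{ is a vertex of }\Pi\Bigr\}.
\]
Lemma~\ref{lem:finite} defines $\Xi$ and shows that $\mathcal V\subseteq Z$, that $|\mathcal V|\le e^r$, and that $\mathcal V$ contains the optimum of every type sequence.

\subsection{Full Feedback Setting}

Our base learners are instances of follow the regularized leader (FTRL). An instance consists of a compact convex set $X$, a linear map $L:X\to Z$, and a continuous regularizer $\psi$ with $\max\psi-\min\psi\le\Gamma$. In round $i$ it proposes $Lx_i$, where
\[
x_i\in\arg\min_{x\in X}\Bigl\{\frac{\psi(x)}{\eta}+\sum_{i'<i}(Lx)[k_{i'}]\Bigr\},\qquad\eta:=\sqrt{2\Gamma/m}.
\]

The \emph{global learner} uses no information from other tasks. If $K\le\Lambda$, it takes $X=Z$, $L$ the identity, $\psi(z)=\frac12\|z\|_2^2$ and $\Gamma=K/2$. Otherwise it takes $X=\Pi$, $L\pi=\sum_\rho\pi_\rho\ell_\rho$, $\psi(\pi)=\frac12\sum_\rho\pi_\rho\ln\pi_\rho$ and $\Gamma=\Lambda/2$. Placing the entropy on posteriors rather than on schemes saves a factor of $d$ in $\Gamma$.

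The \emph{local learner} has a center $c\in[0,1]^K$, which need not lie in $Z$, and a radius $\sigma>0$. It competes with
\[
\mathcal V(c,\sigma):=\{v\in\mathcal V:\|v-c\|_{(r)}\le\sigma\}.
\]
For each $v$ in this set, let $\hat v$ be obtained from $v-c$ by keeping the $\min\{r,K\}$ entries of largest magnitude and setting the others to zero. The learner takes $X=\Delta_{\mathcal V(c,\sigma)}$, $L\pi=\sum_v\pi_vv$, $\Gamma=3\sigma^2$, and
\begin{equation}\label{eq:hybrid}
\psi(\pi)=\Bigl\|\sum_v\pi_v\hat v\Bigr\|_2^2+\frac{2\sigma^2}{r}\sum_v\pi_v\ln\pi_v .
\end{equation}
The quadratic term handles the large entries, whose Euclidean norm is at most $\sigma$. Each remaining entry is at most $\sigma/\sqrt r$ in magnitude. The entropy handles all of these at a cost of order $(\sigma/\sqrt r)\sqrt{m\ln|\mathcal V|}\le\sigma\sqrt m$, however many there are.

The right radius is unknown, so Algorithm~\ref{alg:task} combines a geometric sequence of radii. Algorithm~\ref{alg:meta} chooses the center and the smallest radius from the earlier tasks.

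\begin{algorithm}[H]
\caption{Multi-Scale Persuasion}\label{alg:task}
\begin{algorithmic}[1]
\Require a game, a center $c\in[0,1]^K$, a radius $\sigma>0$
\State $\sigma_j\gets2^j\sigma$ for $j\ge0$, and $J\gets\min\{j\ge0:\sigma_j\ge\sqrt D\}$
\State For each $j<J$ with $\mathcal V(c,\sigma_j)\ne\emptyset$, let learner $j$ be the local learner for $(c,\sigma_j)$
\State Let learner $J$ be the global learner, and let $\mathcal J$ index all these learners
\State Set $w_1\in\Delta_{\mathcal J}$ with $w_1[j]\propto4^{-j}$, and $\eta_j\gets1/(4\sigma_j\sqrt m)$
\For{$i=1,\dots,m$}
\State Collect the proposals $z_{i,j}$ and play $z_i\gets\sum_{j\in\mathcal J}w_i[j]\,z_{i,j}$
\State Observe $k_i$ and pass it to every learner
\State $g_i[j]\gets z_{i,j}[k_i]-c[k_i]+\sigma_j/\sqrt m$
\State $w_{i+1}[j]\gets w_i[j]\exp\bigl(-\eta_j(g_i[j]+\lambda_i)\bigr)$, with $\lambda_i\in\R$ such that $w_{i+1}\in\Delta_{\mathcal J}$
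\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Truncated-Variance Meta-Persuasion}\label{alg:meta}
\begin{algorithmic}[1]
\State Run the global learner on task $1$, compute $z^{*1}$, and set $S^1\gets\sqrt D$
\For{task $t=2,\dots,T$}
\State Run Algorithm~\ref{alg:task} with center $z^{*(t-1)}$ and radius $\sigma^t\gets S^{t-1}/T$
\State Compute $z^{*t}$, set $\delta^t\gets\dist(z^{*t},z^{*(t-1)})$ and $S^t\gets S^{t-1}+\delta^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $m,T\ge1$ and every sequence of games and types, Algorithm~\ref{alg:meta} satisfies
\[
R^T_m\le134\sqrt{mW}+\frac{38\sqrt{mD}}{T}.
\]
In particular, $R^T_m=O\bigl(\sqrt{m\min\{\Var,D\}}+\sqrt{mD}/T\bigr)$.
\end{theorem}

The proof is in Appendix~\ref{app:full}. The constants are not optimized. For fixed $d$, the sets $\Xi$ and $\mathcal V$ have size polynomial in $K$ and $n$, and each round solves at most $1+\lceil\log_2T\rceil$ FTRL problems. We make no efficiency claim for growing $d$.

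The lexicographic rule is used only to ensure that $z^{*t}\in\mathcal V$. For any other rule that the sender can evaluate, replace $\|\cdot\|_{(r)}$ by $\|\cdot\|_2$, and let the local learner be FTRL on $\{z\in Z:\|z-c\|_2\le\sigma\}$ with $\psi(z)=\frac12\|z-c\|_2^2$. The same proof then gives the second bound of the theorem.

A sharper analysis of the earlier algorithm could not give Theorem~\ref{thm:main}, as the next result shows.

\begin{proposition}\label{prop:ogd}
For $d=n=2$ and all $K,m,T$, there is a task sequence on which the full-feedback algorithm of \citet{TYB} has $R^T_m\ge\frac1{91}\min\{m,\sqrt{mK}\}$. On the same sequence, Algorithm~\ref{alg:meta} has $R^T_m=O(\sqrt{m\ln K})$.
\end{proposition}

\subsection{Partial Feedback Setting}

In the partial-feedback model of \citet[Section~3.2]{TYB}, the sender observes only the number $\nu(\phi^t_i)[k^t_i]$. Their Theorem~3.3 has leading term $\min_b\{4K\widehat V_b\sqrt{2m}+bm\}$, where $\widehat V_b$ measures the dispersion of optima estimated by their algorithm. We obtain a bound in terms of the true optima, with no factor of $K$.

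\begin{corollary}\label{cor:partial}
If the sender observes only $\nu(\phi^t_i)[k^t_i]$, a perturbed version of Algorithm~\ref{alg:meta} satisfies $R^T_m\le134\sqrt{mW}+39\sqrt{mD}/T$.
\end{corollary}

The loss of a generic scheme identifies the type, up to types that no scheme distinguishes. This argument requires the exact value of the loss. It does not cover noisy observations or feedback that consists only of the receiver's action.

\section{Lower Bounds for Meta-Persuasion}

For $p\in[2,\infty]$, let $\Var_p:=\min_c\frac1T\sum_t\|z^{*t}-c\|_p^2$, so that $\Var_2=\Var$. For given $d,n,K,m,T$, define
\[
\mathfrak R_p(V):=\inf_{\text{sender}}\ \sup_{\text{tasks with }\Var_p\le V^2}R^T_m .
\]
Here the sender has full feedback, may randomize, and may know $V$. Our first lower bound matches Theorem~\ref{thm:main} for the similarity measure of \citet{TYB}.

\begin{theorem}\label{thm:minimax}
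For all $d\ge3$, $n,K\ge2$, $m\ge8$, $T\ge1$ and $V\ge0$,
\[
\mathfrak R_2(V)=\Theta\Bigl(\sqrt{m\min\{V^2,D\}}+\frac{\sqrt{mD}}{T}\Bigr).
\]
\end{theorem}

Thus both the cap $D$ and the remainder are optimal. The cutoff $r$ is larger than $\Lambda$ by a factor of $d$. This factor is needed because an optimal scheme can use order $d$ posteriors, each of which must be learned separately. Put
\[
\bar r:=\min\{K,r\},\qquad r_0:=\min\Bigl\{K,\ d^2\ln\Bigl(e+\frac{Kn}{d^2}\Bigr)\Bigr\}.
\]

\begin{theorem}\label{thm:cutoff}
Let $d\ge3$, $n,K\ge2$, $m\ge\max\{8,r_0\}$, $T\ge1$, $p\in[2,\infty]$ and $0<V\le1/d$. Then
\[
\mathfrak R_p(V)=\Omega\Bigl(V\sqrt m\;r_0^{\frac12-\frac1p}+\frac{\sqrt{mD}}T\Bigr),
\qquad
\mathfrak R_p(V)=O\Bigl(V\sqrt m\;\bar r^{\frac12-\frac1p}+\frac{\sqrt{mD}}T\Bigr).
\]
Moreover, $\bar r=O(r_0)$ if $K\le d^2$ or $Kn\ge d^3$, and $\bar r=O(r_0\ln d)$ in all cases.
\end{theorem}

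If some algorithm satisfied Theorem~\ref{thm:main} with a cutoff $r'$ in place of $r$, we would have $\mathfrak R_\infty(V)=O(V\sqrt{mr'}+\sqrt{mD}/T)$. Letting $T\to\infty$ in Theorem~\ref{thm:cutoff} then forces $r'=\Omega(r_0)$. Both lower bounds are proved in Appendix~\ref{app:lower}, and both hold even when the game is the same in every task.

\section{Conclusion}

The regret of a meta-learning sender is controlled by the $O(d^2\log(Kn))$ types whose optimal losses move the most in each task. This reduces the dependence on the number of types from polynomial to logarithmic, and gives the minimax rate under a variance constraint for every number of tasks.

Our lower bounds do not cover $d=2$, and they leave a factor of $\log d$ in the cutoff when $d^2<K<d^3/n$. We have not treated action-only feedback or the Markov persuasion processes of \citet{TYB}. It would be interesting to know whether a similar truncation is possible in those models.

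\appendix

\section{Upper Bounds}

\subsection{Proofs for the Full Feedback Setting}\label{app:full}

We prove four lemmas about a single task and then sum over tasks. For $s\in\mathcal A^K$, let $C_s$ be the polytope of posteriors $\rho$ such that $s_k\in\mathcal B^k_\rho$ for all $k$. Let $\Xi$ be the set of vertices of these polytopes. Recall that
\[
\ell_\rho[k]=1-\max_{a\in\mathcal B^k_\rho}\sum_\omega\rho[\omega]\,u^s(a,\omega).
\]

\begin{lemma}[after \citealp{CCMG}]\label{lem:finite}
Write $L\pi=\sum_\rho\pi_\rho\ell_\rho$. Then $L\Pi\subseteq Z$, $|\Xi|\le e^\Lambda$ and $|\mathcal V|\le e^r$. For every type sequence, the optimum $z^*$ lies in $\mathcal V$.
\end{lemma}

\begin{proof}
A point of $\Xi$ is determined by $\sum_\omega\rho[\omega]=1$ and $d-1$ further equations. Each says that a coordinate vanishes or that a type is indifferent between two actions. There are $H=d+K\binom n2$ such equations, and $H+1\le d+Kn^2$. Hence
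\[
|\Xi|\le\binom{H}{d-1}\le\binom{H+1}{d}\le\Bigl(\frac{e(H+1)}d\Bigr)^d\le e^\Lambda .
\]
The polytope $\Pi$ is defined by $\pi\ge0$ and $d$ linear equations. Each vertex therefore has support of size at most $d$ and is determined by its support. Thus $|\mathcal V|\le|\Xi|^d\le e^r$.

Given $\pi\in\Pi$, induce the posterior $\rho$ with probability $\pi_\rho\rho[\omega]/\mu_\omega$ in state $\omega$, and recommend the sender's preferred best responses. Merging signals with equal recommendations preserves persuasiveness, so $L\pi\in Z$.

Conversely, let $\phi\in\mathcal P$. The posterior of each signal $s$ lies in $C_s$ and can be split into vertices of $C_s$, at which the recommendations remain best responses. This yields $\pi\in\Pi$ with $L\pi\le\nu(\phi)$ in every coordinate. Apply this with $\nu(\phi)=z^*$. Then $L\pi$ is also optimal, so $L\pi=z^*$ by lexicographic minimality. The lexicographic minimizer is an extreme point of $Z$. Writing $\pi$ as a convex combination of vertices of $\Pi$ therefore shows that $z^*\in\mathcal V$.
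\end{proof}

The next lemma is the standard FTRL bound, with strong convexity measured in the loss space.

\begin{lemma}\label{lem:ftrl}
Suppose that for all $x,x'\in X$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:sc}
\theta\psi(x)+(1-\theta)\psi(x')-\psi\bigl(\theta x+(1-\theta)x'\bigr)\ge\tfrac12\theta(1-\theta)\|Lx-Lx'\|_\infty^2 .
\end{equation}
Then FTRL has regret at most $\sqrt{2\Gamma m}$ against every point of $LX$.
\end{lemma}

\begin{proof}
Let $F_i$ be the function minimized by $x_i$, and let $a_i=\|Lx_{i+1}-Lx_i\|_\infty$. By \eqref{eq:sc} and the minimality of $x_i$, we have $F_i(x_{i+1})\ge F_i(x_i)+a_i^2/(2\eta)$. Therefore
\[
F_{i+1}(x_{i+1})\ge F_i(x_i)+\frac{a_i^2}{2\eta}+(Lx_i)[k_i]-a_i\ge F_i(x_i)+(Lx_i)[k_i]-\frac\eta2 .
\]
Sum over $i$ and use $F_{m+1}(x_{m+1})\le F_{m+1}(x)$. The regret against $Lx$ is at most $\Gamma/\eta+\eta m/2=\sqrt{2\Gamma m}$.
\end{proof}

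\begin{lemma}\label{lem:base}
The global learner has regret at most $\sqrt{mD}$. The local learner for $(c,\sigma)$ has regret at most $\sigma\sqrt{6m}$ against every $v\in\mathcal V(c,\sigma)$, and its proposals $z$ satisfy $\|z-c\|_\infty\le\sigma$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, negative entropy is $1$-strongly convex on a simplex with respect to $\|\cdot\|_1$.

For the global learner, \eqref{eq:sc} follows from $\|\cdot\|_\infty\le\|\cdot\|_2$ when $K\le\Lambda$. Otherwise it follows from $\|L\pi-L\pi'\|_\infty\le\frac12\|\pi-\pi'\|_1$. Lemmas~\ref{lem:finite} and~\ref{lem:ftrl} give regret at most $\sqrt{m\min\{K,\Lambda\}}$. The regret is also at most $m$, and hence at most $\sqrt{mD}$.

For the local learner, every $v\in\mathcal V(c,\sigma)$ satisfies
\[
\|\hat v\|_2\le\sigma,\qquad\|v-c-\hat v\|_\infty\le\sigma/\sqrt r,
\]
because a discarded entry is no larger in magnitude than any of the $r$ retained ones. The range of \eqref{eq:hybrid} is therefore at most $\sigma^2+(2\sigma^2/r)\ln|\mathcal V|\le3\sigma^2$. Let $y=\pi-\pi'$. Since $\sum_vy_v=0$,
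\[
\|L\pi-L\pi'\|_\infty=\Bigl\|\sum_vy_v(v-c)\Bigr\|_\infty\le\Bigl\|\sum_vy_v\hat v\Bigr\|_2+\frac{\sigma}{\sqrt r}\|y\|_1 .
\]
The left side of \eqref{eq:sc} is at least
\[
\theta(1-\theta)\Bigl(\Bigl\|\sum_vy_v\hat v\Bigr\|_2^2+\frac{\sigma^2}r\|y\|_1^2\Bigr)\ge\tfrac12\theta(1-\theta)\|L\pi-L\pi'\|_\infty^2 .
\]
Lemma~\ref{lem:ftrl} gives the regret bound. Finally, each proposal is a convex combination of points within $\ell_\infty$-distance $\sigma$ of $c$.
\end{proof}

\begin{lemma}\label{lem:task}
Let $\delta=\dist(z^*,c)$. The regret of Algorithm~\ref{alg:task} is at most $\sqrt m\,\bigl(7\sigma+37\,\delta^{5/4}\sigma^{-1/4}\bigr)$.
\end{lemma}

\begin{proof}
Put $f_i[j]=z_{i,j}[k_i]-c[k_i]$. Then $|f_i[j]|\le\sigma_j$. For $j<J$ this is Lemma~\ref{lem:base}, and for $j=J$ it holds because $\sigma_J\ge\sqrt D\ge1$. Hence $|g_i[j]|\le2\sigma_j$, which gives
\[
|\eta_jg_i[j]|\le\tfrac12,\qquad\eta_jg_i[j]^2\le\sigma_j/\sqrt m .
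\]
Using $1+x\le e^x$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
\[
w_{i+1}[j](1+\eta_j\lambda_i)\le w_i[j]e^{-\eta_jg_i[j]}\le w_i[j](1-\eta_jf_i[j]).
\]
Let $\Phi_i=\sum_jw_i[j]/\eta_j$. Dividing by $\eta_j$ and summing over $j$ gives $\langle w_i,f_i\rangle\le\Phi_i-\Phi_{i+1}-\lambda_i$. For each fixed $j\in\mathcal J$, the update rule says that $-\lambda_i=g_i[j]+\eta_j^{-1}\ln(w_{i+1}[j]/w_i[j])$. Summing over $i$ yields
\[
\sum_{i=1}^m\bigl(z_i[k_i]-z_{i,j}[k_i]\bigr)\le\sigma_j\sqrt m+\Phi_1+\frac1{\eta_j}\ln\frac1{w_1[j]}-\Bigl(\Phi_{m+1}+\frac1{\eta_j}\ln\frac1{w_{m+1}[j]}\Bigr).
\]
The last bracket is at least $1/\eta_j$, since $x+\ln(1/x)\ge1$. The set $\mathcal J$ is an interval $\{j_0,\dots,J\}$, so geometric sums give
\[
w_1[j]\ge\tfrac34\,4^{-j},\qquad\sum_{j'}w_1[j']\sigma_{j'}\le\tfrac32\sigma_{j_0}\le\tfrac32\sigma_j .
\]
The regret against learner $j$ is therefore at most
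\[
\sigma_j\sqrt m\,\bigl(3+4\ln\tfrac43+4j\ln4\bigr)\le(4.2+6j)\,\sigma_j\sqrt m .
\]

Now let $j\le J$ be the least nonnegative index with $\sigma_j\ge\delta$. If $j<J$, then $\delta<\sqrt D$, so $z^*\in\mathcal V(c,\sigma_j)$ and $j\in\mathcal J$. If $j=J$, then $\sqrt{mD}\le\sigma_j\sqrt m$. In both cases, Lemma~\ref{lem:base} bounds the regret of learner $j$ by $\sigma_j\sqrt{6m}$. The total regret is thus at most $(7+6j)\sigma_j\sqrt m$.

For $j=0$ this equals $7\sigma\sqrt m$. For $j\ge1$ we have $\sigma_j<2\delta$ and
\[
7+6j\le18.5\cdot2^{(j-1)/4}\le18.5\,(\delta/\sigma)^{1/4},
\]
where the first inequality holds because $(7+6j)2^{-(j-1)/4}$ is largest over the integers at $j=5$.
\end{proof}

\textbf{Theorem~\ref{thm:main}.} \emph{Algorithm~\ref{alg:meta} satisfies $R^T_m\le134\sqrt{mW}+38\sqrt{mD}/T$.}

\begin{proof}
All sums below run over $2\le t\le T$. Let $Q=\bigl(T\sum_t(\delta^t)^2\bigr)^{1/2}$. For any $c$, the triangle inequality gives
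\[
(\delta^t)^2\le2\,\dist(z^{*t},c)^2+2\,\dist(z^{*(t-1)},c)^2,
\]
so $Q\le2T\sqrt W$. By Cauchy--Schwarz, $S^T\le\sqrt D+Q$. Also $\sum_t\sigma^t\le S^T$.

Since $\delta^t\le\sqrt D\le S^{t-1}$, we have $\sigma^t\ge S^t/(2T)$. Comparison with an integral gives $\sum_t\delta^t(S^t)^{-1/3}\le\frac32(S^T)^{2/3}$. By H\"older's inequality,
\[
\sum_t\frac{(\delta^t)^{5/4}}{(\sigma^t)^{1/4}}
\le(2T)^{1/4}\Bigl(\sum_t(\delta^t)^2\Bigr)^{1/4}\Bigl(\sum_t\frac{\delta^t}{(S^t)^{1/3}}\Bigr)^{3/4}
\le\Bigl(\frac{27}4\Bigr)^{1/4}\sqrt{QS^T}.
\]
Note that $\sqrt{QS^T}\le Q+\frac12\sqrt D$ and $37(27/4)^{1/4}<60$. Applying Lemma~\ref{lem:base} to the first task and Lemma~\ref{lem:task} to the others, we get
\[
\frac{TR^T_m}{\sqrt m}\le\sqrt D+7\bigl(\sqrt D+Q\bigr)+60\bigl(Q+\tfrac12\sqrt D\bigr)=38\sqrt D+67Q\le38\sqrt D+134\,T\sqrt W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ogd}]
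Take two equally likely states and one action for each. The sender gains $1$ if the action matches the state and $0$ otherwise. Split the types into two nonempty groups, with utilities $u^s$ and $1-u^s$. At a posterior $\rho$, the first group gives the sender $\max_\omega\rho[\omega]$ and the second gives $\min_\omega\rho[\omega]$, regardless of ties. So $Z$ is the segment of vectors equal to $\alpha$ on the first group and $1-\alpha$ on the second, with $\alpha\in[0,\frac12]$.

The algorithm of \citet{TYB} runs projected gradient descent on $Z$ with a step size $\eta\le\sqrt{2K/m}$. Its gradients are coordinate vectors, so each step changes $\alpha$ by at most $\eta/K$. The initial $\alpha$ in a task is a deterministic function of the earlier types, and is at distance at least $\frac14$ from one endpoint of $[0,\frac12]$. For all $m$ rounds, present a type for which that endpoint is optimal. The regret in this task is at least
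\[
\sum_{i=0}^{m-1}\max\Bigl\{0,\frac14-\frac{i\eta}K\Bigr\}\ge\frac18\min\Bigl\{m,\frac K{8\eta}\Bigr\}\ge\frac{\min\{m,\sqrt{mK}\}}{91}.
\]
The second claim follows from Theorem~\ref{thm:main}, since $D=O(\ln K)$.
\end{proof}

\subsection{Proofs for the Partial Feedback Setting}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
In task $t$, call $k$ and $k'$ equivalent if $z[k]=z[k']$ for all $z\in Z^t$. A convex set cannot be covered by finitely many hyperplanes unless one of them contains it. Hence some $z^\circ\in Z^t$ has distinct coordinates on inequivalent types.

When Algorithm~\ref{alg:meta} proposes $z$, play $(1-\theta)z+\theta z^\circ$ instead. Two inequivalent coordinates of this point agree for at most one $\theta$, so we can choose $\theta\in(0,1/(mT)]$ for which they all differ. The observed loss then reveals the class of $k^t_i$, and we pass any representative of that class to the algorithm. This substitution changes neither the loss of any point of $Z^t$ nor $z^{*t}$. Theorem~\ref{thm:main} therefore applies to the proposals. The perturbation adds at most $1/T\le\sqrt{mD}/T$ to the task-averaged regret.
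\end{proof}

\section{Lower Bounds}\label{app:lower}

We build a game in which the sender must guess $B$ random bits, while every optimum stays close to a fixed vector. The bits are the digits of integers encoded in the posteriors. We first describe how the types read these digits, then construct the game, and finally prove Theorems~\ref{thm:minimax} and~\ref{thm:cutoff}.

\subsection{Encoding Bits in Posteriors}

A \emph{reader} is a nonempty list of at most $n$ affine functions on $\R^2$, half labeled good and half labeled bad. It \emph{accepts} a point if some good function attains the maximum of the list there.

A \emph{value} is an integer $v\in\{0,\dots,2^b-1\}$, written with $b$ binary digits. Put $P_v:=(v,v^2)$. A \emph{gadget of depth $b$} is a set of readers that contains, for each binary word $\tau$ of length less than $b$, two readers $E_{\tau0}$ and $E_{\tau1}$ with the following properties:
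\begin{itemize}
\item no point is accepted by both;
\item $E_{\tau\zeta}$ accepts $P_v$ whenever $v$ begins with $\tau\zeta$.
\end{itemize}
Different words may share readers. We use two gadgets.

\paragraph{The digit gadget.} This has $2b$ readers and requires $2^b\le n$. Fix $j\in[b]$ and $\zeta\in\{0,1\}$. The values form $2^j$ consecutive runs on which the $j$-th digit is constant. Between each two adjacent runs, place a breakpoint at distance $\frac14$ from the run whose digit is $\zeta$. Call the breakpoints $\theta_1<\dots<\theta_{2^j-1}$. Reader $(j,\zeta)$ consists of the functions
\[
f_a(y,y')=\sum_{a'<a}(y-\theta_{a'}),\qquad a\in[2^j],
\]
where $f_a$ is good if run $a$ has digit $\zeta$. With $\theta_0=-\infty$ and $\theta_{2^j}=\infty$, the function $f_a$ is maximal exactly when $\theta_{a-1}\le y\le\theta_a$. Taking $E_{\tau\zeta}$ to be reader $(|\tau|+1,\zeta)$ gives both properties.

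\paragraph{The interval gadget.} This has $2^{b+2}$ readers and requires only $n\ge2$. For a nonempty word $\tau$ of length at most $b$, let $I_\tau$ be the interval of values that begin with $\tau$. Consider these intervals together with $\{-1\}$ and $\{2^b\}$. For each such $I=[\alpha,\alpha']$, put
\[
F_I(y,y'):=(\alpha+\alpha')y-\alpha\alpha'-y',\qquad\text{so that}\qquad F_I(P_v)=(v-\alpha)(\alpha'-v).
\]
Reader $\mathrm{in}(I)$ has the good function $F_I$, and reader $\mathrm{out}(I)$ has the good function $-1-F_I$. Both have the bad function $0$. Since $F_I(P_v)\ge0$ for $v\in I$ and $F_I(P_v)\le-1$ otherwise, we may take $E_{\tau0}=\mathrm{in}(I_{\tau0})$ and $E_{\tau1}=\mathrm{out}(I_{\tau0})$.

Call $\mathrm{in}(\{v\})$, $\mathrm{out}(\{v-1\})$ and $\mathrm{out}(\{v+1\})$ the \emph{pins} of $v$. We need two further facts.
\begin{enumerate}
\item[(I1)] The three pins all accept $(y,y')$ if and only if $(y,y')=P_v$. Indeed, their conditions together say that $0\le F_{\{v\}}(y,y')\le-2|y-v|$.
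\item[(I2)] We have $F_I(P_v)\le-2$ for all but $b+2$ intervals. The exceptions are $\{v-1\}$, $\{v+1\}$, and the $b$ intervals that contain $v$.
\end{enumerate}

\subsection{A Hard Persuasion Task}

\begin{lemma}\label{lem:hard}
Let $m\ge8$, and let $q,g\ge1$ be integers with $q+2g\le d$. Suppose that
\[
0<\epsilon\le\frac1{2q},\qquad1\le\beta\le\min\Bigl\{m,\ K,\ qg\ln\Bigl(e+\frac{Kn}{qg}\Bigr)\Bigr\}.
\]
There are a game, an integer $B\in[\beta/16,\beta]$, a vector $c$, and a random sequence of $m$ types such that:
\begin{enumerate}
\item[(a)] Every sender has expected regret at least $\epsilon\sqrt{mB}/12$.
\item[(b)] For every realization, every optimum $z^*$ satisfies $\|z^*-c\|_\infty\le2\epsilon$ and $\|z^*-c\|_1\le7B\epsilon$.
\item[(c)] If $q=1$, then for every realization there is a second sequence of $m$ types that has the same set of optima and on which every sender has nonnegative regret.
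\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} We choose $N\le qg$ copies of one gadget of depth $b$, with at most $K$ readers in total. Let $\kappa=K/(qg)$. If $\kappa<16$, use the digit gadget with $b=1$ and $N=\min\{qg,\lfloor K/2\rfloor\}\ge K/16$. If $\kappa\ge16$, take $N=qg$. The interval and digit gadgets then allow the respective depths
\[
\lfloor\log_2\kappa\rfloor-2\ge\tfrac14\log_2\kappa,
\qquad
\min\{\lfloor\kappa/2\rfloor,\lfloor\log_2n\rfloor\}\ge\tfrac14\min\{\kappa,\log_2n\}.
\]
The larger depth is at least $\frac18\min\{\kappa,\log_2(\kappa n)\}\ge\frac18\min\{\kappa,\ln(e+\kappa n)\}$. In both cases, $Nb\ge\beta/16$.

While $Nb>\max\{1,\beta/8\}$, decrease $N$ or $b$ by one, keeping both positive. Each step at most halves the product. At the end, $B:=Nb$ satisfies $\beta/16\le B\le\beta$ and $B\le m/8$.

\emph{Step 2: the game.} Designate $q$ \emph{paying states}, each of prior mass $1/(2q)$. The other states share the remaining mass equally, so each has mass at least $1/(2d)$. Among them, choose $g$ disjoint pairs $(l',l'')$, indexed by $l\in[g]$. Label $\lfloor n/2\rfloor$ actions good and the others bad. The sender's utility is $2q\epsilon$ if the action is good and the state is paying, and zero otherwise.

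Choose $N$ distinct \emph{cells} $(o,l)$, where $o$ is a paying state and $l\in[g]$. Give each cell its own copy of the gadget, and make each reader a type as follows. Put $\lambda=4^{-b}/d$. To each function $f=\alpha_0+\alpha_1y+\alpha_2y'$ of the reader, assign a distinct action with the same label. The type's utility for this action is $\alpha_0$ in state $o$, $\alpha_1/\lambda$ in state $l'$, and $\alpha_2/\lambda$ in state $l''$. If the action is good, its utility in every other paying state is $-M$, where $M$ is chosen below. Its remaining utilities are zero. Unassigned actions are strictly dominated. Types that are not readers have a strictly dominant bad action, so they give the sender nothing. A positive affine rescaling puts the receiver utilities in $[0,1]$ without changing best responses.

Describe a signal $s$ by its mass vector $x$, where $x[\omega]=\mu_\omega\phi_\omega(s)$. These vectors sum to $\mu$. For a cell $(o,l)$, let $x_{-o}$ be the mass of $x$ on the other paying states. If $x[o]>0$, define the \emph{point} of the signal in this cell by
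\[
Y(x):=\frac{(x[l'],x[l''])}{\lambda\,x[o]}.
\]
The action assigned to $f$ then has unnormalized expected utility
\begin{equation}\label{eq:util}
x[o]\,f(Y(x))-Mx_{-o}\,\mathbf 1\{f\text{ is good}\}.
\end{equation}
Consequently, a persuasive scheme can recommend a good action only if the reader accepts $Y(x)$.

For a type $k$ in cell $(o,l)$, let $\own(k)$ be $2q\epsilon$ times the total of $x[o]$ over the signals that recommend a good action to $k$. By the first gadget property,
\begin{equation}\label{eq:own}
0\le\own(k)\le\epsilon,\qquad\own(E_{\tau0})+\own(E_{\tau1})\le\epsilon .
\end{equation}
Let $C$ bound the magnitudes of the utilities of assigned actions, apart from the entries $-M$. If a good action is recommended, comparison with a bad assigned action gives $Mx_{-o}\le2C\|x\|_1$. This holds even if $x[o]=0$. Summing over signals and using $2q\epsilon\le1$, we find that the sender's utility against $k$ lies in
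\[
[\own(k),\ \own(k)+\xi],\qquad\xi:=2C/M .
\]
Choose $M$ so that $\xi=\epsilon/(12mK)$. If $q=1$, the utility equals $\own(k)$ exactly.

Now assign an arbitrary value $v$ to each cell. We claim that some scheme has $\own(k)=\epsilon$ for every reader $k$ that accepts the point $P_v$ of its cell. For each paying state $o$, form one signal containing all the mass of $o$. For each cell $(o,l)$, add to this signal mass $\lambda v/(2q)$ of state $l'$ and mass $\lambda v^2/(2q)$ of state $l''$. This uses at most $\lambda4^b/2=1/(2d)$ of each nonpaying state, and the unused mass forms one more signal. In the signal for $o$ we have $x_{-o}=0$ and $Y(x)=P_v$. By \eqref{eq:util}, we may recommend a good action to every accepting reader of these cells. All other recommendations are arbitrary best responses. We call this the \emph{planted scheme}.

\emph{Step 3: the types.} Let $h=\lfloor m/(2B)\rfloor\ge m/(3B)$. Process the cells in turn, using $b$ blocks of $h$ rounds for each. Start a cell with the empty word $\tau$. In each round of a block, present $E_{\tau0}$ or $E_{\tau1}$ according to an independent fair coin. At the end of the block, call the more frequent type $E_{\tau\zeta}$ the \emph{winner}, with ties going to $\zeta=0$, and append $\zeta$ to $\tau$. After $b$ blocks, the word defines the value of the cell.

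Let $\mathcal W$ consist of the winners and, for the interval gadget, the pins of all cell values. Then $|\mathcal W|\le4B\le m-Bh$. In the remaining $m-Bh$ rounds, cycle through $\mathcal W$, so that each member appears at least once.

Let $U$ be $\epsilon$ times the number of rounds that either present their block's winner or belong to this last phase. The planted scheme has $\own(k)=\epsilon$ on $\mathcal W$, so it earns at least $U$. By \eqref{eq:own}, any fixed scheme earns at most
\begin{equation}\label{eq:cap}
U-\sum_{k\in\mathcal W}\bigl(\epsilon-\own(k)\bigr)+m\xi .
\end{equation}

\emph{Step 4: proof of (a).} By \eqref{eq:own}, the sender earns in expectation at most $\epsilon/2+\xi$ in a block round, and at most $\epsilon+\xi$ in any other round. A winner appears $(h+|G|)/2$ times in its block, where $G$ is a sum of $h$ independent signs. H\"older's inequality gives $\E|G|\ge(\E G^2)^{3/2}(\E G^4)^{-1/2}\ge\sqrt{h/3}$. Comparing with $\E U$, the expected regret is at least
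\[
\frac{B\epsilon}2\sqrt{\frac h3}-m\xi\ge\frac{\epsilon\sqrt{mB}}6-\frac\epsilon{12}\ge\frac{\epsilon\sqrt{mB}}{12}.
\]

\emph{Step 5: proof of (b).} Let $\bar u[k]=\epsilon$ for readers of the form $\mathrm{out}(I)$, let $\bar u[k]=0$ for all other types, and put $c[k]=1-\bar u[k]$. All sender utilities against a type lie in $[0,\epsilon+\xi]$, which gives the $\ell_\infty$ bound. For the digit gadget there are only $2B$ readers, so the $\ell_1$ bound follows as well.

Consider the interval gadget and an optimal scheme. By \eqref{eq:cap},
\[
\sum_{k\in\mathcal W}\bigl(\epsilon-\own(k)\bigr)\le m\xi .
\]
Fix a cell $(o,l)$ with value $v$. Call a signal \emph{clean} if $x[o]>0$ and it recommends good actions to all three pins. Since the pins belong to $\mathcal W$, the other signals satisfy $2q\epsilon\sum x[o]\le m\xi$.

On a clean signal, (I1) gives $Y(x)=P_v$. Both functions of $\mathrm{in}(\{v\})$ vanish at $P_v$, so \eqref{eq:util} forces $x_{-o}=0$. Hence, whenever $F_I(P_v)\le-2$, a clean signal must recommend a bad action to $\mathrm{in}(I)$ and a good action to $\mathrm{out}(I)$. For these readers, $|\own(k)-\bar u[k]|\le m\xi$. By (I2), at most $2(b+2)\le6b$ readers of the cell remain, and each has $|\own(k)-\bar u[k]|\le\epsilon$. Summing over all types gives
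\[
\|z^*-c\|_1\le6B\epsilon+K(m+1)\xi\le7B\epsilon .
\]

\emph{Step 6: proof of (c).} If $q=1$, then \eqref{eq:cap} holds without the term $m\xi$. The optimal schemes are therefore exactly those that earn $\epsilon$ against every type in $\mathcal W$. Let the second sequence cycle through $\mathcal W$ for all $m$ rounds. No scheme earns more than $\epsilon$ in any round, and the planted scheme earns $\epsilon$ in every round. So this sequence has the same optima, and every sender has nonnegative regret on it.
\end{proof}

\subsection{Minimax Bounds}

In both proofs, we draw a task sequence at random in such a way that every realization meets the variance constraint. A lower bound on the expected regret then holds for at least one realization.

\textbf{Theorem~\ref{thm:minimax}.} \emph{For $d\ge3$ and $m\ge8$, $\mathfrak R_2(V)=\Theta\bigl(\sqrt{m\min\{V^2,D\}}+\sqrt{mD}/T\bigr)$.}

\begin{proof}
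The upper bound is Theorem~\ref{thm:main}. For the lower bound, apply Lemma~\ref{lem:hard} with
\[
q=1,\qquad g=\lfloor(d-1)/2\rfloor\ge d/4,\qquad\beta=\min\{m,K,g\ln(e+Kn/g)\}.
\]
If $K<d$, then $\beta\ge\min\{m,K/4\}\ge D/4$. If $K\ge d$, put $y=Kn/d$. Then $e+eKn^2/d\le e(1+y^2)\le(e+y)^3$, so $\Lambda\le3d\ln(e+y)$ and $\beta\ge D/12$. In both cases, $B\ge D/192$.

First suppose that $V>0$. Take $\epsilon=\min\{\frac12,V/\sqrt{14B}\}$, and let the tasks be independent copies of the random sequence. By (b),
\[
\|z^{*t}-c\|_2^2\le\|z^{*t}-c\|_1\|z^{*t}-c\|_\infty\le14B\epsilon^2\le V^2,
\]
so $\Var\le V^2$. Applying (a) conditionally on the earlier tasks gives
\[
\mathfrak R_2(V)\ge\epsilon\sqrt{mB}/12=\Omega\bigl(\sqrt{m\min\{V^2,D\}}\bigr).
\]

Next take $\epsilon=\frac12$. Use the random sequence in task $1$ and the sequence from (c) in every later task. All tasks have the same set of optima, and hence the same $z^{*t}$, so the variance is zero. The later tasks have nonnegative regret. Therefore, for all $p$ and all $V\ge0$,
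\begin{equation}\label{eq:first}
\mathfrak R_p(V)\ge\frac{\sqrt{mB}}{24T}=\Omega\Bigl(\frac{\sqrt{mD}}T\Bigr).
\end{equation}
The larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
H\"older's inequality gives $\|x\|_{(r)}\le\bar r^{1/2-1/p}\|x\|_p$. Hence $W\le\bar r^{1-2/p}\Var_p$, and the upper bound follows from Theorem~\ref{thm:main}.

For the lower bound, apply Lemma~\ref{lem:hard} with
\[
q=g=\lfloor d/3\rfloor\ge d/5,\qquad\beta=\max\{1,r_0/25\},\qquad\epsilon=\tfrac17Vr_0^{-1/p}.
\]
Its hypotheses hold because $d^2/25\le qg\le d^2$, $r_0\le m$ and $V\le1/d$. We obtain $r_0/400\le B\le r_0$. Let the tasks be independent copies of the random sequence. By (b),
\[
\|z^{*t}-c\|_p\le(7B\epsilon)^{1/p}(2\epsilon)^{1-1/p}\le7\epsilon\,r_0^{1/p}=V .
\]
By (a), $\mathfrak R_p(V)\ge\epsilon\sqrt{mB}/12=\Omega\bigl(V\sqrt m\,r_0^{1/2-1/p}\bigr)$. Together with \eqref{eq:first}, this proves the lower bound.

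It remains to compare $\bar r$ with $r_0$. If $K\le d^2$, both equal $K$. Otherwise put $y=Kn/d^2$. Then $Kn^2/d\le dy^2$, so
\[
d\Lambda\le d^2\bigl(\ln d+3\ln(e+y)\bigr).
\]
This gives $\bar r=O(r_0\ln d)$. If $Kn\ge d^3$, then $y\ge d$, and the same inequality gives $\bar r=O(r_0)$.
\end{proof}

\end{document}
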